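# Limits of approximation for the optimal design problem with thermal radiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately one can estimate the least Dirichlet energy of a uniformly heated two-material conductor cooled by the Stefan–Boltzmann law. The conductivities $0<\alpha<\beta$ are fixed rational numbers. The input consists of a three-dimensional Lipschitz domain made of grid cubes, the heat source, the radiation coefficient and the volume ratio. Assuming $\mathrm P\ne\mathrm{NP}$, we prove that the infimum $R_*$ of the approximation ratios achievable in polynomial time satisfies
$$R_*-1\asymp\frac{(\sqrt\beta-\sqrt\alpha)^2}{\sqrt{\alpha\beta}}$$
with absolute constants, at every contrast. The lower bound at high contrast uses small volume ratios. A second construction rules out a polynomial-time approximation scheme for each fixed rational volume ratio. The upper bounds need no complexity assumption and give $R_*\le\sqrt{\beta/\alpha}$. We also construct domains on which all fixed points of the frozen-flux iteration of Kita, Matsushima and Oka miss the optimum by a factor arbitrarily close to $\beta/\alpha$, the largest possible.

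*Keywords:* Optimal design problem, Thermal radiation, Homogenization, Network approximation, Hardness of approximation

*2020 MSC:* Primary 80M50; Secondary 68Q17, 35J65, 80M40

## 1. Introduction

The best arrangement of two conducting materials usually involves infinitely fine mixtures, which homogenization theory describes by volume fractions and effective matrices [1, 12]. For the Dirichlet energy with zero boundary temperature, the relaxed problem is convex. Its minimum can therefore serve as a benchmark for any proposed design.

Kita, Matsushima and Oka [6] extended the relaxation theorem to nonlinear boundary conditions, including thermal radiation. To estimate the minimum, they freeze the radiated flux at each step of a descent method, which restores convexity [6, Algorithm 1 and Remark 3.11]. They give no error bound for this estimate. We study what bound is possible, for their method and for any other efficient method.

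The closest lower bounds known to us concern finite networks. Roughgarden [9] found optimal inapproximability results connected with Braess's paradox, and his work is the model for our question. Chan et al. [5] reduced three-dimensional matching to the design of effective resistance. Wallisch et al. [13] proved inapproximability results for reconfiguring electrical distribution networks. In these problems each edge is either selected or rejected. Conductances ranging over intervals were treated by a heuristic in [3].

In the continuum, every intermediate conductance can be produced by a microstructure, so the hardness must survive relaxation. It comes from the fact that dissipation may increase or decrease with conductivity, depending on the boundary conditions (cf. [7] for porous media). Radiation allows the two effects to be balanced against each other.

### 1.1. Setting of the problem

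Fix rational numbers $0<\alpha<\beta$ and put
$$q=\sqrt{\beta/\alpha},\qquad \rho=\frac{q-1}{q+1},\qquad \kappa[\theta]=\alpha(1-\theta)+\beta\theta .$$
Let $\Omega\subset\mathbb R^3$ be a bounded connected open set which is locally a Lipschitz epigraph. Let $f,\sigma>0$ be constants. A *conductivity* is a measurable function $A:\Omega\to[\alpha,\beta]$. Its temperature $u_A\ge0$ solves
$$-\operatorname{div}(A\nabla u_A)=f\ \text{ in }\Omega,\qquad -A\nabla u_A\cdot\nu=\sigma u_A^4\ \text{ on }\partial\Omega .$$
More precisely, $u_A$ belongs to $K=\{v\in H^1(\Omega):v|_{\partial\Omega}\in L^5\}$ and
$$\int_\Omega A\nabla u_A\cdot\nabla\varphi+\sigma\int_{\partial\Omega}u_A^4\varphi=f\int_\Omega\varphi\qquad(\varphi\in K).\tag{1.1}$$
See [6, Remark 2.3, Theorem 2.4 and Lemma 3.3] for existence, uniqueness and sign.

Let $\Theta_\gamma$ be the set of measurable $\theta:\Omega\to[0,1]$ with mean $\gamma$. The quantity to be estimated is
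$$m=m(\gamma)=\inf\{\mathcal E(\kappa[\chi]):\chi\in\Theta_\gamma,\ \chi\in\{0,1\}\text{ a.e.}\},\qquad \mathcal E(A)=\int_\Omega A|\nabla u_A|^2.\tag{1.2}$$

**Definition 1.1** (Estimators). An *instance of size* $\Lambda\in\mathbb N$ is a quadruple $(\Omega,f,\sigma,\gamma)$ as above such that:

- $\Omega\subset(-\Lambda,\Lambda)^3$ is the interior of a union of closed cubes of the grid $\Lambda^{-1}\mathbb Z^3$;
- $f,\sigma\in(0,\Lambda]$ and $\gamma\in(0,1)$ are multiples of $1/\Lambda$.

An *$R$-estimator* is a deterministic algorithm that returns, in time polynomial in $\Lambda$, a number $\hat m$ with $m\le\hat m\le Rm$. We write $R_*=R_*(\alpha,\beta)$ for the infimum of all $R$ for which one exists.

The grid only describes the data. The designs in (1.2) are arbitrary measurable sets.

### 1.2. Aims and plan of the paper

Our main result, Theorem 5.6, states that if $\mathrm P\neq\mathrm{NP}$, then
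$$1+c\,\frac{(q-1)^2}{q}\le R_*\le1+C\,\frac{(q-1)^2}{q}\tag{1.3}$$
with absolute constants $c,C>0$.

Section 2 compares the energies of different conductivities. Section 3 builds radiating bodies that imitate resistor networks, uniformly over all designs, and applies them to the iteration of [6]. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 summarizes the results and their limits. Unlabelled norms are those of $L^2(\Omega)$.

## 2. Comparison of Dirichlet energies

**Lemma 2.1** (Comparison inequality). *For conductivities $A,B$ and $R>1$,*
$$\mathcal E(B)\le R\,\mathcal E(A)+\frac{R}{R^2-1}\int_\Omega\Big(A+\frac{B^2}{A}-\big(R+R^{-1}\big)B\Big)|\nabla u_B|^2 .$$
*In particular, $\mathcal E(B)\le R\,\mathcal E(A)$ if $R^{-1}\le A/B\le R$. Hence every conductivity satisfies $\mathcal E(B)\le q^2m$.*

*Proof.* Test both state equations with $u_A-u_B$ and subtract. The boundary term is nonnegative, so
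$$\mathcal E(A)+\mathcal E(B)\le\int_\Omega(A+B)\nabla u_A\cdot\nabla u_B\le\frac{1+R}{2}\mathcal E(A)+\frac1{2(1+R)}\int_\Omega\frac{(A+B)^2}{A}|\nabla u_B|^2 .$$
The last integral equals the integral in the statement plus $(1+R)^2R^{-1}\mathcal E(B)$. Rearranging gives the claim. ∎

Write $\underline\kappa[\theta]=\alpha\beta/\kappa[1-\theta]$ for the harmonic mean. The next lemma is a standard consequence of lamination [1, 12].

**Lemma 2.2** (Realization by composites). *If $\theta\in\Theta_\gamma$ and $\underline\kappa[\theta]\le B\le\kappa[\theta]$, then $m(\gamma)\le\mathcal E(B)$.*

*Proof.* Choose measurable orthonormal fields $e,e'$ with $\nabla u_B$ parallel to $e$. Consider the rank-two laminate with core $\beta$, volume fraction $\theta$, directions $e,e'$ and lamination weights $s,1-s$. It has eigenvector $e$ with eigenvalue
$$\alpha+\theta\Big(\frac1{\beta-\alpha}+\frac{s(1-\theta)}\alpha\Big)^{-1}.$$
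As $s$ runs from $0$ to $1$, this runs from $\kappa[\theta]$ to $\underline\kappa[\theta]$. Choose $s$ pointwise so that it equals $B$.

The resulting matrix field $A^*$ is an $H$-limit of two-material designs with limiting volume fraction $\theta$ [1, Chapter 2]. Since $A^*\nabla u_B=B\nabla u_B$, its temperature and energy are those of $B$. By [6, Theorem 3.1], $m(\gamma)$ is the minimum of the energy over all such limits with volume ratio $\gamma$. ∎

In particular, $m(\gamma)=\inf_{\theta\in\Theta_\gamma}\mathcal E(\kappa[\theta])$. Suppose that $\gamma$ belongs to an instance of size $\Lambda$ and $\gamma'\in[0,1]$. We can pass between $\Theta_\gamma$ and $\Theta_{\gamma'}$ by $\theta\mapsto(1-t)\theta$ or $\theta\mapsto(1-t)\theta+t$, with $t\le\Lambda|\gamma-\gamma'|$. Lemma 2.1 then gives
$$\max\Big\{\frac{m(\gamma)}{m(\gamma')},\frac{m(\gamma')}{m(\gamma)}\Big\}\le1+q^2\Lambda|\gamma-\gamma'|.\tag{2.1}$$

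## 3. Network approximation for (1.1)

Approximating a conductor by a network is a classical idea (see [4]). Here we need an error bound that is polynomial in the parameters and uniform over all measurable conductivities.

### 3.1. Construction of the domains

Consider a connected graph with vertices $1,\dots,N$ and degrees at most six. The vertices are divided into a bottom, a middle and a top layer. Every edge joins a middle vertex to a bottom or top vertex. Each vertex carries numbers $g_i\in\{1,3\}$ and $b_i\in[-2,2]$.

Given conductances $a_e>0$, define the potentials $x_i$ and the network energy by
$$g_i(x_i-b_i)+\sum_{e=ij}a_e(x_i-x_j)=0,\qquad\mathcal N(a)=\sum_{e=ij}a_e(x_i-x_j)^2.\tag{3.1}$$
The first sum is over the edges at $i$. The maximum principle gives $\min b\le x_i\le\max b$.

Assign also a number $\mu_e>0$ to each edge. Let $1/\tau\ge6N$ be a sufficiently large integer. Let $k\ge5$ be an integer, to be fixed in terms of $q$, and set
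$$\varepsilon=\tau^{2k},\qquad f=\varepsilon\tau/4,\qquad\sigma=\varepsilon\tau/16 .$$
Choose $\omega_i\in\tau\mathbb Z$ within $\tau$ of $8b_i+1/g_i$, and put $J_i=(3i,\,3i+1+\tau\omega_i)$. Vertex $i$ becomes the bar
$$D_i=\begin{cases}(0,g_i/\tau)\times J_i\times(-1,0)&\text{(bottom)},\\ J_i\times(0,g_i/\tau)\times(\tau^2,1+\tau^2)&\text{(middle)},\\ (0,g_i/\tau)\times J_i\times(2+\tau^2,3+\tau^2)&\text{(top)}.\end{cases}$$

An edge $e=ij$, with $j$ in the middle layer, becomes a vertical pillar $P_e$ joining $D_i$ to $D_j$. Its length is $L_e=\tau^2$ for bottom edges and $L_e=1$ for top edges. Its cross-section is $(3j+\frac14,3i+\frac14)+(0,s_e)^2$, where $s_e/\sqrt{\varepsilon L_e}\in\tau\mathbb Z$ is within $\tau$ of $\sqrt{\mu_e}$.

Let $\Omega$ be the interior of the union of the closed bars and pillars. It is a Lipschitz domain with $|\Omega|\asymp N/\tau$. Its vertex coordinates, $f$ and $\sigma$ are all multiples of $\tau^{2k+3}/16$.

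For a conductivity $A$, let $\operatorname{cap}_e(A)$ be the minimum of $\int_{P_e}A|\nabla\psi|^2$ among functions equal to $0$ on the end at $D_i$ and to $1$ on the end at $D_j$. The minimizer $\psi_e$ takes values in $[0,1]$. We have
$$\alpha\frac{s_e^2}{L_e}\le\operatorname{cap}_e(A)\le\frac1{L_e^2}\int_{P_e}A,\qquad\frac{s_e^2}{L_e}=\varepsilon(\mu_e+O(\tau)).\tag{3.2}$$
The upper bound is an equality when $A$ is constant on $P_e$.

### 3.2. Error estimate

In this subsection, constants may depend on $\alpha,\beta$, on bounds for $\mu_e^{\pm1}$ and on the constant in (3.3). They do not depend on $N$, $\tau$ or $A$.

**Proposition 3.1** (Uniform network approximation). *There is $k=k(q)$ with the following property. Suppose that*
$$\operatorname{cap}_e(A)=\varepsilon(a_e+O(\tau))\quad\text{for all }e.\tag{3.3}$$
*Let $x$ solve (3.1). Put $U=1+\tau x_i$ on $D_i$ and $U=1+\tau x_i+\tau(x_j-x_i)\psi_e$ on $P_e$. Then, for small $\tau$,*
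$$\|\nabla(u_A-U)\|^2\le CN\varepsilon\tau^4,\qquad\mathcal E(A)=\varepsilon\tau^2\big(\mathcal N(a)+O(N\tau)\big).$$

*Proof.* **Step 1: the ends of a pillar carry little energy.** We use Widman's hole-filling argument [14] and drop the index $e$. Let $z$ be the distance from the end where $\psi=0$, and put $G(\ell)=\int_{P\cap\{z<\ell\}}|\nabla\psi|^2$.

For $2\ell\le L$, test the equation of $\psi$ with $\zeta\psi$, where $\zeta$ falls linearly from $1$ to $0$ on $\ell<z<2\ell$. Since $\|\psi\|_{L^2(P\cap\{z<2\ell\})}\le2\ell\,G(2\ell)^{1/2}$, we obtain
$$\alpha G(\ell)\le2\beta\,G(2\ell)^{1/2}\big(G(2\ell)-G(\ell)\big)^{1/2}.$$
Thus $G(\ell)\le2^{-\vartheta}G(2\ell)$ for some $\vartheta=\vartheta(q)>0$. Also $G(L)\le C\varepsilon$ and $s/L\le C\tau^{k-1}$. Fixing $k\ge5$ with $\vartheta(k-1)\ge2$, we get
$$G(s)\le C\varepsilon\tau^2.\tag{3.4}$$
The same holds at the other end.

**Step 2: the flux through a pillar.** Let $w\in K$, and let $w_i$ be its mean on $D_i$. Poincaré's inequality on $D_i$ and the trace inequality on its pieces of unit length give
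$$\|w-w_i\|_{L^2(\partial D_i)}+\|w-w_i\|_{L^4(\partial D_i)}\le C\tau^{-1}\|\nabla w\|_{L^2(D_i)}.\tag{3.5}$$
Let $Q,Q'\subset P$ be the end cubes of side $s$ at $D_i,D_j$, and let $w_Q,w_{Q'}$ be the means of $w$ on them. Comparing $w_Q$ and $w_i$ with the mean over the end face, and using the $L^4$ bound, yields
$$|w_Q-w_i|\le Cs^{-1/2}\tau^{-1}\|\nabla w\|_{L^2(D_i\cup Q)}.$$
The same holds for $Q'$. Since $s\ge c\tau^{k+1}$ and $k\ge5$, we have $\varepsilon s^{-1/2}\tau^{-1}\le C\varepsilon^{1/2}\tau$.

Let $\zeta,\zeta'$ equal $1$ on the respective ends and fall linearly to $0$ across $Q,Q'$. The function
$$w-\zeta(w-w_Q)-\zeta'(w-w_{Q'})-w_Q-(w_{Q'}-w_Q)\psi$$
vanishes on both ends, so it is a test function for $\psi$. Moreover $\|\nabla(\zeta(w-w_Q))\|_{L^2(Q)}\le C\|\nabla w\|_{L^2(Q)}$, and likewise on $Q'$. Together with (3.4), this gives
$$\Big|\int_{P}A\nabla\psi\cdot\nabla w-\operatorname{cap}(A)(w_j-w_i)\Big|\le C\varepsilon^{1/2}\tau\|\nabla w\|_{L^2(D_i\cup P\cup D_j)}.\tag{3.6}$$

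**Step 3: the residual.** Define
$$\|w\|_*^2=\|\nabla w\|^2+\sigma\int_{\partial\Omega}w^2,\qquad\mathcal R(w)=f\int_\Omega w-\sigma\int_{\partial\Omega}U^4w-\int_\Omega A\nabla U\cdot\nabla w .$$
We claim that
$$|\mathcal R(w)|\le C(N\varepsilon)^{1/2}\tau^2\|w\|_*.\tag{3.7}$$
Let $\Gamma_i=\partial D_i\cap\partial\Omega$, and let $\Gamma_e$ be the lateral surface of $P_e$. We make three simplifications.

- We discard the source and radiation terms of the pillars. Since $|\Gamma_e|\le C\varepsilon^{1/2}$ and $\int_{P_e}|w|\le s_e\int_{\Gamma_e}|w|+s_e\int_{P_e}|\nabla w|$, their total is at most $CN^{1/2}\varepsilon^{3/4}\|w\|_*$.
- We replace $w$ by $w_i$ on $\Gamma_i$. By (3.5), the total error is at most $CN^{1/2}\sigma\tau^{-3/2}\|w\|_*$.
- We apply (3.6), multiplied by $\tau(x_j-x_i)$, on each pillar.

As $k\ge5$ and the degrees are bounded, all three errors obey (3.7). What remains is
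$$\sum_iw_i\Big(f|D_i|-\sigma|\Gamma_i|(1+\tau x_i)^4-\tau\sum_{e=ij}\operatorname{cap}_e(A)(x_i-x_j)\Big).\tag{3.8}$$
Now $|D_i|=g_i(\tau^{-1}+\omega_i)$ and $|\Gamma_i|=4g_i\tau^{-1}+2g_i\omega_i+2+O(\tau)$. Therefore
$$f|D_i|-\sigma|\Gamma_i|(1+\tau x_i)^4=\varepsilon\tau\Big(\frac{g_i\omega_i-1}{8}-g_ix_i+O(\tau)\Big)=\varepsilon\tau\big(g_i(b_i-x_i)+O(\tau)\big).$$
By (3.1) and (3.3), each bracket in (3.8) is $O(\varepsilon\tau^2)$. Also $\sigma|\Gamma_i|\ge c\varepsilon$, so (3.5) gives $\varepsilon\sum_iw_i^2\le C\|w\|_*^2$. This proves (3.7).

**Step 4: conclusion.** Take $w=u_A-U$. Since $u_A\ge0$ and $U\ge1/2$,
$$\mathcal R(w)=\int_\Omega A|\nabla w|^2+\sigma\int_{\partial\Omega}(u_A^4-U^4)w\ge\min\{\alpha,\tfrac18\}\|w\|_*^2 .$$
The first assertion follows from (3.7). It implies the second, because $\int_\Omega A|\nabla U|^2=\varepsilon\tau^2(\mathcal N(a)+O(N\tau))$ and $\mathcal N(a)=O(N)$. ∎

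### 3.3. Application to the frozen-flux iteration

With the sensitivity of [6, Remark 3.11], the fixed points of the projected descent method are those $\theta\in\Theta_\gamma$ for which
$$\theta=\max\{0,\min\{\theta+t|\nabla u_{\kappa[\theta]}|^2+\lambda,1\}\}\quad\text{for some }t>0,\ \lambda\in\mathbb R.\tag{3.9}$$

**Theorem 3.2** (Worst case of the iteration). *For every rational $\gamma\in(0,1)$ and every $R<\beta/\alpha$, there is an instance with volume ratio $\gamma$ on which all solutions of (3.9) satisfy $\mathcal E(\kappa[\theta])>Rm$.*

*Proof.* Take a single bottom edge with $\mu_e=\mu$, $g_1=g_2=1$ and $b_1=-b_2=1$. Then $x_1-x_2=2/(1+2a)$. Filling the pillar $P$ with $\alpha$ and meeting the volume constraint in the bars gives
$$m\le\varepsilon\tau^2(4\alpha\mu+O(\tau)).$$
Let $\theta$ satisfy (3.9), and put $u=u_{\kappa[\theta]}$. Then $\theta$ maximizes $\int_\Omega\theta'|\nabla u|^2$ over $\theta'\in\Theta_\gamma$. Choose $\theta'$ equal to $1$ on $P$. Proposition 3.1, with $a=\operatorname{cap}(\kappa[\theta])/\varepsilon$, and (3.2) give
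$$\mathcal E(\kappa[\theta])\ge\int_\Omega\kappa[\theta']|\nabla u|^2\ge\beta\int_P|\nabla u|^2\ge\varepsilon\tau^2\Big(\frac{4\beta\mu}{(1+2\beta\mu)^2}-O(\tau)\Big).$$
It remains to choose first $\mu$ and then $\tau$ small. ∎

## 4. Lower bounds for estimating (1.2)

We use the following theorem of Petrank [8] on bounded three-dimensional matching. Let $\mathcal T$ be a family of three-element subsets of a set $X$, where $|X|=n$ and each element lies in at most three triples. There is an absolute $\epsilon_0>0$ for which it is NP-hard to distinguish between:

- **(Yes)** Some subfamily of $\mathcal T$ partitions $X$.
- **(No)** Every pairwise disjoint subfamily covers at most $(1-\epsilon_0)n$ elements.

We may assume that every element lies in a triple, so that $n/3\le|\mathcal T|\le n$. We may also assume that the incidence graph is connected. Indeed, all components of a Yes instance are Yes instances, and some component of a No instance is a No instance.

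In the proofs of Lemmas 4.1 and 4.3, the constants $C$ are absolute.

### 4.1. Fixed volume ratios

The first network has two bottom vertices $T^\pm$ for each $T\in\mathcal T$, with $g=3$ and $b=\pm1$. Each $p\in X$ is a middle vertex with $g=1$ and $b_p=-\rho(d_p-1)$, where $d_p$ counts the triples containing $p$. The edge set $E$ consists of the pairs $T^\pm p$ with $p\in T$. Thus $2n\le|E|\le6n$. Put $h=q/(1+q)^2$.

**Lemma 4.1** (Gap for the first network). *There is an absolute $\delta>0$ with the following property. In case (Yes), some $a\in\{1/q,q\}^E$ has $\mathcal N(a)=h|E|$. In case (No), every $a\in[1/q,q]^E$ has $\mathcal N(a)\ge(1+\delta\rho^2)h|E|$.*

*Proof.* For $e=T^\pm p$ define
$$V_e=\pm(x_{T^\pm}-x_p),\qquad I_e=a_eV_e,\qquad S_e=V_e+I_e,\qquad t_e=\frac{a_e}{1+a_e}.$$
Then $I_e=t_eS_e$ and $V_e=(1-t_e)S_e$. The number $t_e$ ranges from $t_-=1/(1+q)$ to $t_+=q/(1+q)$, and $t_+-t_-=\rho$. Define $y_e\in[0,1]$ by
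$$t_e=t_+-\rho y_e\quad(e=T^+p),\qquad t_e=t_-+\rho y_e\quad(e=T^-p).$$
In both cases $t_e(1-t_e)=h+\rho^2y_e(1-y_e)$. The equations (3.1) become
$$\sum_{e\ni T^\pm}S_e=3\mp\sum_{p\in T}x_p,\qquad x_p=b_p+\sum_{T\ni p}(I_{T^+p}-I_{T^-p}).\tag{4.1}$$
Summing the first equation over both signs and all $T$ gives $\sum_eS_e=|E|$. Hence
$$\mathcal N(a)=h|E|+h\sum_e(S_e-1)^2+\rho^2\sum_ey_e(1-y_e)S_e^2.\tag{4.2}$$

In case (Yes), put $y_e=1$ on the edges at $T^+$ for $T$ in the partition, and $y_e=0$ elsewhere. Then $t_e$ is the same on the three edges at any bottom vertex. The potentials $x_p=0$, $x_{T^\pm}=\pm(1-t_e)$ solve (4.1) with all $S_e=1$. Thus $\mathcal N(a)=h|E|$.

Now suppose that $\mathcal N(a)\le(1+\delta\rho^2)h|E|$. Call an edge *good* if $|S_e-1|\le\rho/100$ and $y_e$ is within $1/100$ of some $\bar y_e\in\{0,1\}$. By (4.2), at most $C\delta n$ edges are not good. Call a triple *good* if all edges at its three elements are good.

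Let $T$ be good. For $p\in T$ put $r_p=1-\sum_{e\ni p}\bar y_e\in\mathbb Z$. On a good edge, $I_e$ and $V_e$ are within $\rho/50$ of their values at $S_e=1$, $y_e=\bar y_e$. Therefore (4.1) gives
$$|x_p-\rho r_p|\le0.12\rho,\qquad\Big|\sum_{p\in T}x_p\Big|\le0.03\rho .$$
It follows that $\sum_{p\in T}r_p=0$.

If $e,e'$ join the same vertex $T^\pm$ to $p,p'$, then $|x_p-x_{p'}|=|V_e-V_{e'}|$. So the integers $|r_p-r_{p'}|$ and $|\bar y_e-\bar y_{e'}|$ differ by at most $0.28$, and must be equal. Three integers with sum zero and mutual distances at most one all vanish. Thus $r_p=0$ on $T$, and $\bar y$ is constant on the edges at $T^+$ and on those at $T^-$.

Select the good triples for which one of these two constants is $1$. Since $r_p=0$ on good triples, the selected triples are disjoint. They cover every element that lies only in good triples, hence all but $C\delta n$ elements. For small $\delta$ this excludes case (No). ∎

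**Theorem 4.2** (Lower bound at each volume ratio). *Assume $\mathrm P\ne\mathrm{NP}$. There is an absolute $c>0$ such that no $(1+c\rho^2)$-estimator exists, even for instances with one prescribed rational volume ratio $\gamma\in(0,1)$.*

*Proof.* Apply Section 3.1 to the first network with $\mu_e=1/\sqrt{\alpha\beta}$ and $1/\tau=Mn$, where $M=M(\alpha,\beta,\gamma)$ is a large integer. The resulting instance has polynomial size and can be constructed in polynomial time.

By (3.2), every design satisfies (3.3) for some $a\in[1/q,q]^E$. Conversely, each $a\in\{1/q,q\}^E$ arises by filling the pillars with pure materials and meeting the volume constraint in the bars. Proposition 3.1 and Lemma 4.1 show that
$$\frac{m}{\varepsilon\tau^2|E|}\le h+O(\tau)\ \text{ in case (Yes)},\qquad\frac{m}{\varepsilon\tau^2|E|}\ge(1+\delta\rho^2)h-O(\tau)\ \text{ in case (No)}.$$
For large $M$, a $(1+\delta\rho^2/2)$-estimator would distinguish the two cases. ∎

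### 4.2. Small volume ratios

The preceding gap stays bounded as $q\to\infty$. To enlarge it, we make the good conductor so scarce that it can fill the short pillars but has almost no effect on the long ones.

The second network has three kinds of vertices:

- bottom vertices $T\in\mathcal T$, with $(g,b)=(3,1)$;
- middle vertices $p\in X$, with $(g,b)=(1,-1)$;
- top vertices $p'$ for $p\in X$, with $(g,b)=(1,0)$.

Its bottom edges $Tp$, for $p\in T$, have conductances in $[1/q,q]$. Its top edges $pp'$ have conductance $1$.

**Lemma 4.3** (Gap for the second network). *There is an absolute $\delta>0$ with the following property. In case (Yes), some choice of bottom conductances in $\{1/q,q\}$ gives $\mathcal N\le3n/q$. In case (No), every choice gives $\mathcal N\ge\delta^2n$.*

*Proof.* Sums over $e$ below refer to bottom edges. Put $V_{Tp}=x_T-x_p$ and $I_e=a_eV_e$. All potentials lie in $[-1,1]$, and $x_{p'}=x_p/2$. Hence
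$$\sum_{p\in T}I_{Tp}=3(1-x_T),\qquad\sum_{T\ni p}I_{Tp}=1+\tfrac32x_p,\qquad\mathcal N=\sum_eI_eV_e+\tfrac14\sum_px_p^2.\tag{4.3}$$

In case (Yes), put $a_e=q$ and $(I^0_e,V^0_e)=(1,0)$ on the edges of the triples in the partition. On the other edges put $a_e=1/q$ and $(I^0_e,V^0_e)=(0,1)$. These reference values satisfy the first two identities of (4.3) with $x_p^0=0$ and $x_T^0=V^0_{Tp}$. Summation by parts gives
$$\sum_e(I_e-I^0_e)(V_e-V^0_e)=-3\sum_T(x_T-x_T^0)^2-\tfrac32\sum_px_p^2 .$$
Since $I_e^0V_e^0=0$, we obtain
$$\mathcal N\le\sum_e(I_eV_e^0+I_e^0V_e)\le\sum_e(I_eV_e/q)^{1/2}\le(3n\mathcal N/q)^{1/2}.$$
This proves the first assertion.

Now suppose that $\mathcal N\le\delta^2n$ with $\delta\le1$. Then $\sum_p|x_p|\le2\delta n$. Each $x_T$ is a convex combination of $1$ and the $x_p$ with $p\in T$, so the negative parts of the $x_T$ sum to at most $6\delta n$. The identity
$$\sum_eI_eV_e=3\sum_Tx_T(1-x_T)-\sum_px_p\big(1+\tfrac32x_p\big)$$
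therefore implies $\sum_T|x_T|(1-x_T)\le C\delta n$.

Call $T$ *active* if $x_T<1/2$. By (4.3), the number $\ell$ of active triples satisfies
$$\ell\le\sum_T(1-x_T)+\sum_{T\text{ active}}|x_T|\le\frac n3+C\delta n .$$
If $|x_p|\le1/8$ and $p$ lies in no active triple, then all bottom edges at $p$ have $V_e\ge3/8$. By (4.3), they contribute at least $\frac38\cdot\frac{13}{16}$ to $\mathcal N$. Also, at most $C\delta n$ elements have $|x_p|>1/8$. Thus the active triples cover $n'\ge n-C\delta n$ elements.

List the active triples and discard each one that meets an earlier one. If $\ell'$ remain, then $n'\le3\ell'+2(\ell-\ell')$. So we have $\ell'\ge n/3-C\delta n$ disjoint triples. For small $\delta$ this excludes case (No). ∎

**Theorem 4.4** (Lower bound at high contrast). *Assume $\mathrm P\ne\mathrm{NP}$. Then $R_*\ge c\sqrt{\beta/\alpha}$ for an absolute $c>0$.*

*Proof.* Apply Section 3.1 to the second network. Take $\mu_e=1/\sqrt{\alpha\beta}$ on bottom edges and $\mu_e=1/\alpha$ on top edges. Put $1/\tau=Mn$ with $M=M(\alpha,\beta)$ large, and $\gamma=\varepsilon\tau^3$. The instance again has polynomial size.

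The available volume of good conductor is $\gamma|\Omega|\asymp n\varepsilon\tau^2\le\varepsilon\tau$. By (3.2), every design has $\operatorname{cap}_e=\varepsilon(1+O(\tau))$ on top edges. It therefore satisfies (3.3) for some admissible $a$.

The bottom pillars have total volume $O(n\varepsilon\tau^4)$. Hence they can be filled with either pure material, with the remaining good conductor placed in the bars. Proposition 3.1 and Lemma 4.3 give
$$\frac{m}{\varepsilon\tau^2n}\le\frac3q+O(\tau)\ \text{ in case (Yes)},\qquad\frac{m}{\varepsilon\tau^2n}\ge\delta^2-O(\tau)\ \text{ in case (No)}.$$
For large $M$, an estimator with ratio at most $\delta^2q/6$ would distinguish the two cases. ∎

## 5. Upper bounds for estimating (1.2)

We now work with an arbitrary instance of size $\Lambda$. The symbol $\Pi$ denotes a polynomial bound in $\Lambda$, which may depend on $\alpha,\beta$ and change from line to line.

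**Lemma 5.1** (A priori bounds). *Every conductivity satisfies $u_A\le\Pi$ and $\Pi^{-1}\le\mathcal E(A)\le\Pi$. Moreover,*
$$\|v\|_{H^1}^2\le\Pi\Big(\|\nabla v\|^2+\sigma\int_{\partial\Omega}u_A^3v^2\Big)\qquad(v\in H^1(\Omega)).\tag{5.1}$$

*Proof.* The trace, Sobolev and Poincaré–Wirtinger constants of $\Omega$ are at most $\Pi$. This follows by applying the inequalities on each grid cube and chaining through common faces. Consequently (5.1) holds with $\sigma u_A^3$ replaced by any weight $0\le\omega\le\Pi$ with $\int_{\partial\Omega}\omega\ge1/\Pi$.

Test (1.1) with $(u_A-l)_+$ for $l\ge1$, and use the weight $\omega=\sigma$. This gives
$$\|(u_A-l)_+\|_{L^6}\le\Pi\,|\{u_A>l\}|^{5/6}.$$
Stampacchia's iteration [11] yields $u_A\le\Pi$. Since $\sigma\int_{\partial\Omega}u_A^4=f|\Omega|$, the weight $\sigma u_A^3$ is admissible. The bounds on $\mathcal E(A)$ follow by testing (1.1) with $u_A$ and with a bump function in one grid cube. ∎

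### 5.1. Estimation by a quasilinear equation

For $\delta>0$ and $\lambda\in\mathbb R$, define $b_\lambda:\mathbb R^3\to[\alpha,\beta]$ by
$$b_\lambda(\xi)^2=\max\Big\{\alpha^2,\min\Big\{\alpha\beta-\frac{\lambda}{|\xi|^2+\delta},\beta^2\Big\}\Big\}.$$
Where neither truncation is active, the derivative of $tb_\lambda$ with respect to $t=|\xi|$ is
$$b_\lambda+\Big(\frac{\alpha\beta}{b_\lambda}-b_\lambda\Big)\frac{t^2}{t^2+\delta}\in[\alpha,\beta].$$
Hence $b_\lambda(\xi)\xi=\nabla W_\lambda(\xi)$, where $W_\lambda(0)=0$ and $\alpha\le D^2W_\lambda\le\beta$. Let $u^\lambda$ minimize
$$F(v)=\int_\Omega\big(W(\nabla v)-fv\big)+\frac\sigma5\int_{\partial\Omega}|v|^5\tag{5.2}$$
over $K$, with $W=W_\lambda$. Then $u^\lambda$ is the temperature of the conductivity $B_\lambda=b_\lambda(\nabla u^\lambda)$.

Define $\theta_\lambda:\Omega\to[0,1]$ by $B_\lambda^2=\kappa[\theta_\lambda]\,\underline\kappa[\theta_\lambda]$, and let $\gamma_\lambda$ be its mean. Here $\theta_\lambda$ is an increasing Lipschitz function of $B_\lambda$.

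**Proposition 5.2** (Geometric mean estimate). *For all $\lambda$ and $\delta$,*
$$m(\gamma_\lambda)\le\mathcal E(B_\lambda)\le q\,m(\gamma_\lambda)+q\beta\delta|\Omega| .$$

*Proof.* The first inequality is Lemma 2.2. Write $B,\theta,u$ for $B_\lambda,\theta_\lambda,u^\lambda$. Let $A=\kappa[\chi]$, where $\chi$ is a characteristic function with mean $\gamma_\lambda$. Since $1/A=\kappa[1-\chi]/(\alpha\beta)$,
$$A+\frac{B^2}A=2\kappa[\theta]+\frac{\beta-\alpha}{\alpha\beta}(\chi-\theta)(\alpha\beta-B^2).$$
Because $\kappa[\theta]+\kappa[1-\theta]=\alpha+\beta$, the first term satisfies
$$2\kappa[\theta]=2B\sqrt{\frac{\kappa[\theta]\kappa[1-\theta]}{\alpha\beta}}\le(q+q^{-1})B .$$
The function $(\alpha\beta-B^2)(|\nabla u|^2+\delta)-\lambda$ vanishes where $0<\theta<1$. It is nonpositive where $\theta=0$ and nonnegative where $\theta=1$. Its product with $\chi-\theta$ is therefore nonpositive. As $\chi-\theta$ has mean zero,
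$$\int_\Omega(\chi-\theta)(\alpha\beta-B^2)|\nabla u|^2\le\beta^2\delta|\Omega| .$$
Lemma 2.1 with $R=q$ now gives $\mathcal E(B)\le q\,\mathcal E(A)+q\beta\delta|\Omega|$. Take the infimum over $\chi$. ∎

### 5.2. Estimation at low contrast

Expansion in the contrast is a familiar tool in optimal design [2]. We need a remainder that is uniform in $\Omega$, $f$ and $\sigma$.

Let $u=u_\alpha$ be the temperature of the constant conductivity $\alpha$. By Lemma 5.1, there is a unique $z\in H^1(\Omega)$ with
$$\mathfrak a(z,\varphi):=\alpha\int_\Omega\nabla z\cdot\nabla\varphi+4\sigma\int_{\partial\Omega}u^3z\varphi=\alpha\int_\Omega\nabla u\cdot\nabla\varphi\qquad(\varphi\in H^1(\Omega)).\tag{5.3}$$
The function $2z-u$ is the adjoint state of [6, Proposition 3.4].

**Proposition 5.3** (Uniform linearization). *If $\eta=q^2-1\le1$, then every conductivity satisfies*
$$\Big|\mathcal E(A)-\mathcal E(\alpha)-\int_\Omega(A-\alpha)\nabla u\cdot\nabla(u-2z)\Big|\le8\eta^2\mathcal E(\alpha).$$

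*Proof.* Testing (5.3) with $z$ gives $\|\nabla z\|\le\|\nabla u\|$. Moreover,
$$\mathfrak a(u-z,\varphi)=4\sigma\int_{\partial\Omega}u^4\varphi,\qquad\mathfrak a(u+z,\varphi)=2f\int_\Omega\varphi+2\sigma\int_{\partial\Omega}u^4\varphi .$$
Testing with negative parts shows that $|z|\le u$.

Put $w=u_A-u$ and $H=A-\alpha\in[0,\eta\alpha]$. Then
$$\int_\Omega A\nabla w\cdot\nabla\varphi+\sigma\int_{\partial\Omega}(u_A^4-u^4)\varphi=-\int_\Omega H\nabla u\cdot\nabla\varphi.\tag{5.4}$$
The choice $\varphi=w$ gives
$$\|\nabla w\|\le\eta\|\nabla u\|,\qquad\sigma\int_{\partial\Omega}(u_A^4-u^4)w\le\tfrac14\eta^2\mathcal E(\alpha).$$
We also have the pointwise bound
$$|z|\,|u_A^4-u^4-4u^3w|\le uw^2(u_A^2+2uu_A+3u^2)\le3(u_A^4-u^4)w .$$
Taking $\varphi=z$ in (5.4) and $\varphi=w$ in (5.3), we deduce
$$\Big|\alpha\int_\Omega\nabla u\cdot\nabla w+\int_\Omega H\nabla u\cdot\nabla z\Big|\le\tfrac74\eta^2\mathcal E(\alpha).$$
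Finally,
$$\mathcal E(A)=\mathcal E(\alpha)+\int_\Omega H|\nabla u|^2+2\alpha\int_\Omega\nabla u\cdot\nabla w+2\int_\Omega H\nabla u\cdot\nabla w+\int_\Omega A|\nabla w|^2 .$$
Each of the last two terms is at most $2\eta^2\mathcal E(\alpha)$ in absolute value, which proves the claim. ∎

### 5.3. Numerical algorithm and approximation threshold

**Lemma 5.4** (Computation of the states). *If $|\lambda|+\delta+1/\delta\le\Pi$, then piecewise affine approximations of $u^\lambda$, $u_\alpha$ and $z$ can be computed in polynomial time, to any prescribed inverse-polynomial accuracy in $H^1(\Omega)$.*

*Proof.* The first two functions minimize (5.2) with $W=W_\lambda$ and $W=\frac\alpha2|\xi|^2$. The third minimizes the latter functional with its boundary term replaced by $\sigma\int_{\partial\Omega}(2u_\alpha^3v^2+u_\alpha^4v)$. In each case call the functional $F$ and its minimizer $\bar v$. Then $|\bar v|\le\Pi$ and $\|\nabla\bar v\|\le\Pi$.

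For $u\ge0$ and real $v$, homogeneity gives $\frac15(|v|^5-u^5)-u^4(v-u)\ge cu^3(v-u)^2$. Hence (5.1) yields, in all three cases,
$$\|v-\bar v\|_{H^1}^2\le\Pi\,(F(v)-F(\bar v)).\tag{5.5}$$

We smooth $\bar v$ by inward translations (cf. [10]). Near each grid vertex in $\overline\Omega$, the domain agrees with one of finitely many cones, each a Lipschitz epigraph or the whole space. Patch their inward directions by a partition of unity. This gives a smooth field $\Xi$ with $\|\Xi\|_{C^2}\le\Pi$ such that
$$x+h(\Xi(x)+y)\in\Omega\qquad(x\in\overline\Omega,\ |y|\le1,\ 0<h\le1/\Pi).$$
For a standard mollifier $\varrho$, put $v_h(x)=\int\bar v(x+h(\Xi(x)+y))\varrho(y)\,dy$. Jensen's inequality, a change of variables and integration along the translations give
$$\int_\Omega W(\nabla v_h)\le(1+\Pi h)\int_\Omega W(\nabla\bar v),\qquad\|v_h-\bar v\|\le\Pi h .$$
The multiplicative trace inequality gives $\|v_h-\bar v\|_{L^2(\partial\Omega)}\le\Pi h^{1/2}$. Since $|D^2v_h|\le\Pi h^{-2}$, interpolation on a regular tetrahedral refinement of mesh size $h^3$ has $W^{1,\infty}$ error at most $\Pi h$.

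Restrict the nodal values to $[0,\Pi]$, or to $[-\Pi,\Pi]$ in the case of $z$. The minimum of $F$ over these finite element functions is then at most $F(\bar v)+\Pi h^{1/2}$.

For inverse-polynomial $h$, this is a convex problem on a box whose dimension, diameter and Lipschitz constant are polynomial. The projected gradient method solves it to inverse-polynomial accuracy in polynomial time, and (5.5) applies. In the case of $z$, replacing $u_\alpha$ by its computed approximation changes $F$ on the box by at most $\Pi$ times the error in $u_\alpha$. ∎

**Theorem 5.5** (Upper bounds). *We have $R_*\le\sqrt{\beta/\alpha}$. If $\eta=\beta/\alpha-1\le1/8$, then also $R_*\le1+43\eta^2$.*

*Proof.* Fix a tolerance $\eta_0\in(0,1)$, on which $\Pi$ may now depend. By Lemma 5.1, we can choose an inverse-polynomial $\delta$ with $q\beta\delta|\Omega|\le\eta_0m$.

The function $b_\lambda(\xi)$ is $\Pi$-Lipschitz in $(\lambda,\xi)$. Subtracting the Euler equations gives $\|\nabla(u^\lambda-u^{\lambda'})\|\le\Pi|\lambda-\lambda'|$. Thus $\gamma_\lambda$ is $\Pi$-Lipschitz in $\lambda$. By Lemma 5.4, both $\gamma_\lambda$ and $\mathcal E(B_\lambda)$ can be computed to inverse-polynomial accuracy.

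Where $\beta^2(|\nabla u^\lambda|^2+\delta)\le|\lambda|$, we have $\theta_\lambda=0$ if $\lambda>0$ and $\theta_\lambda=1$ if $\lambda<0$. Chebyshev's inequality gives
$$\gamma_\lambda\le\Pi/\lambda,\qquad1-\gamma_{-\lambda}\le\Pi/\lambda\qquad(\lambda>0).$$
Scanning a polynomial grid of values of $\lambda$ therefore finds one with $q^2\Lambda|\gamma_\lambda-\gamma|\le\eta_0$. By (2.1) and Proposition 5.2,
$$\frac m{1+\eta_0}\le\mathcal E(B_\lambda)\le\big(q(1+\eta_0)+\eta_0\big)m .$$
Since $\eta_0$ is arbitrary, $R_*\le q$.

For the second assertion, put
$$Y=\mathcal E(\alpha)+(\beta-\alpha)\min_{\theta\in\Theta_\gamma}\int_\Omega\theta\,\nabla u_\alpha\cdot\nabla(u_\alpha-2z).$$
The minimum is attained at a characteristic function. It is $1$-Lipschitz in the $L^1$ norm of the function multiplying $\theta$, and is found by sorting when that function is piecewise constant. So Lemma 5.4 computes $Y$ to inverse-polynomial accuracy.

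Proposition 5.3 and $\mathcal E(\alpha)\le q^2m\le2m$ give $|Y-m|\le16\eta^2m$. Hence
$$R_*\le\frac{1+16\eta^2}{1-16\eta^2}\le1+43\eta^2 .\qquad∎$$

**Theorem 5.6** (Approximation threshold). *Assume $\mathrm P\ne\mathrm{NP}$. There are absolute constants $c,C>0$ such that, for all rational $0<\alpha<\beta$,*
$$c\,\frac{(\sqrt\beta-\sqrt\alpha)^2}{\sqrt{\alpha\beta}}\le R_*(\alpha,\beta)-1\le C\,\frac{(\sqrt\beta-\sqrt\alpha)^2}{\sqrt{\alpha\beta}} .$$

*Proof.* The fraction equals $(q-1)^2/q$. Let $c_1$ be the constant of Theorem 4.4. If $q\ge2/c_1$, then $R_*-1\ge c_1q/2\ge\frac{c_1}2(q-1)^2/q$. Otherwise $\rho^2\ge\frac{c_1}8(q-1)^2/q$, and Theorem 4.2 applies.

For the upper bound, use the second part of Theorem 5.5 when $q^2\le9/8$. For larger $q$, use $R_*-1\le q-1\le C(q-1)^2/q$. ∎

## 6. Conclusion

For uniformly heated three-dimensional grid domains with Stefan–Boltzmann cooling, we have shown the following.

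- Every design is within a factor $\beta/\alpha$ of the optimum. Fixed points of the frozen-flux iteration admit no better general guarantee.
- A one-parameter family of uniformly convex problems gives polynomial-time estimates within any fixed factor larger than $\sqrt{\beta/\alpha}$.
- Unless $\mathrm P=\mathrm{NP}$, the best relative error is of order $(\sqrt\beta-\sqrt\alpha)^2/\sqrt{\alpha\beta}$ when the volume ratio is part of the input. It stays positive for every fixed rational volume ratio.

The lower bounds use nonconvex domains with the local radiation law of [6], which ignores reabsorption. They make no assertion about a single fixed domain such as the cube. The exact value of $R_*$ remains open, as does the order of the threshold at high contrast for a fixed volume ratio.
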